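# Natural Problems with Blum Speed-Up

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum's Speed-Up Theorem supplies computable problems for which every algorithm is beaten by a far faster one. The known examples were built for that purpose, and it has long been asked whether a natural problem behaves this way. The main theorem of this paper shows, with no unproved hypothesis, that bounded versions of classical undecidable problems do.

One example asks whether a first-order sentence holds in one of the first $N$ levels of the cumulative hierarchy of sets. If any algorithm for it has worst-case time $T(n)$, another has worst-case time at most $\log T(n)$ for all large $n$. The same holds for Hilbert's tenth problem with a bound on the solution given by an arithmetic term. For Horn clause derivability with terms of depth at most $N$, time $T(n)$ can always be reduced to $T(n)^\varepsilon$. The counting functions of the first and third problems have speed-up on almost every input. For the Diophantine problem, the best programs of length $s$ save $\Theta(s)$ levels of exponentiation.

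Case proposed that phenomena witnessed by self-reference also have natural witnesses, and he singled out speed-up as a difficulty for this thesis. We also confirm the thesis for the theorem which prompted it: word problems of groups separate all finite levels of his vacillation hierarchy for language learning.

# 1 Introduction

Blum in [Blu67] proved that some computable functions have no nearly fastest program. For each computable $r$ there is a computable $f$ such that every machine $M$ for $f$ is outdone by another machine $M'$ for $f$:

$$r(\text{time of } M' \text{ on } x)\ \le\ \text{time of } M \text{ on } x\qquad\text{for all but finitely many } x. \tag{1}$$

We distinguish two forms of this phenomenon.

1. *Pointwise* speed-up is (1) itself.
2. *Worst-case* speed-up is the same inequality between worst-case times, at all but finitely many input lengths.

The second form is the one to ask of ordinary decision problems, since these have infinitely many trivial instances.

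Blum's function is defined by diagonalizing against programs, as are those in the later theory of realizable complexities (see [SM95]). Case [Cas99, Section 3] advanced the informal thesis that self-referential examples foreshadow natural ones. He did so to defend the self-referential classes in his theorem that language learners gain power from each additional final grammar. Against the thesis he recorded the lack of any natural example of speed-up, even for exponential $r$. Monroe [Mon08] surveys the search for one.

The earlier results on natural problems are of weaker kinds. Creative sets, and complete sets for large complexity classes, can be sped up on *infinitely many* inputs [BM73, Sto74, Ber76], which need not improve the worst case. Coppersmith and Winograd [CW82] showed that no single bilinear identity of Strassen's type is best for matrix multiplication, a statement about one family of algorithms. Closest to our work are [CF10, Mon11]. They study bounded versions of undecidable problems, and relate their speed-up on infinitely many inputs to the open question of optimal proof systems [KP89]. To our knowledge, no natural decidable problem has been shown to have worst-case speed-up even for $r(t)=t^2$.

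Consider the following questions.

- Does a given set of Horn clauses derive its goal using only terms of depth at most $N$?
- Is a given sentence of set theory true in one of the finite structures $V_1,\dots,V_N$?
- Does a given Diophantine equation have a solution bounded by a given term, such as $2^{2^{2^2}}$?

Theorem 1 in Section 3 determines their worst-case complexities. For the second question, with $N$ in unary, the answer is as follows. For every $j$, some algorithm runs within a tower of $n-j$ twos on inputs of length $n$. Yet every algorithm needs a tower of $n-c$ twos, for some $c$ depending on the algorithm. So there is always an exponentially faster algorithm. This is the same pattern of bounds that the textbook proof of Blum's theorem creates artificially [HU79, Chapter 12].

The reason is short. The description and the bound share the length of the input, so the most expensive inputs have short descriptions and long bounds. For a fixed description, the answer changes at most once as the bound grows. A finite table therefore disposes of *all* inputs with short descriptions, and this lowers the worst case at every large length. On the other hand, a diagonal argument shows that each algorithm pays nearly the full price on some fixed description, at every large bound.

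Storing the answer for a description is the device behind the speed-up in [Mon11], and our diagonal argument is akin to the lower bounds for finite consistency statements [Pud86]. What is new is that the two estimates meet, up to a constant shift in the input length, for natural problems.

Theorem 2 gives pointwise speed-up for the functions which count yes-instances. Theorem 3 determines the exchange between program length and time. Theorem 4 gives natural classes for Case's own hierarchy. Section 7 discusses what these results do and do not show.

# 2 Preliminaries

$\mathbf N$ denotes $\{0,1,2,\dots\}$. "Almost all" means "all but finitely many". Let $\exp_0(x)=x$, $\exp_{k+1}(x)=2^{\exp_k(x)}$, and $\mathrm{tow}(k)=\exp_k(1)$. Then $\mathrm{tow}(i)^2\le \mathrm{tow}(i+1)$, and hence

$$\mathrm{tow}(i)\,\mathrm{tow}(i')\le \mathrm{tow}(i+i'). \tag{2}$$

A *machine* is a deterministic multitape Turing machine. $T_M(n)$ denotes the largest number of steps $M$ takes on an input of length at most $n$.

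**Definition 1** Fix a polynomial-time decidable set of nonempty strings, called *descriptions*, and a map $\mu$ from descriptions to $\mathbf N\cup\{\infty\}$. Fix also a notation, in which a *name* $w$ has a value $\mathrm{val}(w)\in\mathbf N$. The associated *bounded problem* is

$$B=\{\,P\#w \mid \mu(P)\le \mathrm{val}(w)\,\}.$$

Intuitively, $\mu(P)$ is the size of the smallest solution of $P$. Such problems are studied systematically in [CF10, KES+23].

We use three notations: *unary*, *binary*, and *terms*. Terms are built from $1$, $2$, addition, multiplication and exponentiation ($\uparrow$), and are written in prefix form. For $m\ge1$, let $w_m$ be $1^m$ in the first two notations, and the term $\uparrow2\uparrow2\cdots2$ with $\lceil m/2\rceil$ twos in the third. Thus $|w_m|\le m$. Put $\nu(m)=\mathrm{val}(w_m)$, which is respectively $m$, $2^m-1$ and $\mathrm{tow}(\lceil m/2\rceil)$.

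**Lemma 1** *In each notation, names of length at most $m$ have value at most $\nu(m)$. For fixed $k$, whether $\mathrm{val}(w)\ge k$ is decidable in polynomial time.*

Proof. Only terms need comment. A term with $i$ leaves has length $2i-1$. Its value is at most $\mathrm{tow}(i)$, by induction using (2) and the identity $\mathrm{tow}(i)^{\mathrm{tow}(i')}=2^{\mathrm{tow}(i-1)\mathrm{tow}(i')}$. For the second assertion, evaluate the term while replacing each intermediate value by its minimum with $k+2$. All values are positive, so the result is $\min(\mathrm{val}(w),k+2)$. □

The learning notions below, from [Cas99], are needed only for Theorem 4. $W_e$ denotes the r.e. language with grammar $e$. A *text* for $L$ is an infinite listing of exactly the members of $L$, with pauses allowed. A *learner* is a computable map from finite initial segments of texts to grammars.

**Definition 2** A class of languages is in $\mathbf{TxtFex}^0_b$ if some learner, on each text for each $L$ in the class, from some point on outputs only members of a set of at most $b$ grammars for $L$. $\mathbf{TxtFex}^*_b$ is defined likewise, except that each of these grammars may be wrong on finitely many strings.

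# 3 Results on Natural Witnesses

This section states the main results. The proofs of the theorems depend on Sections 4 and 5 and are deferred to Section 6.

**Definition 3** Descriptions are written in the usual way over a fixed finite alphabet.

1. In $\mathbf{Horn}$, a description is a finite set of definite Horn clauses whose function symbols have arity at most two. $\mu(P)$ is the least $N$ such that the atom $\mathit{goal}$ is derivable from ground instances of the clauses in which all terms have depth at most $N$. Ground terms use the symbols of $P$, and constants have depth $0$.
2. In $\mathbf{Rank}$, a description is a first-order sentence in $\in$ and $=$. $\mu(P)$ is the least $N\ge1$ such that $P$ is true in $V_N$. Here $V_0=\emptyset$ and $V_{i+1}$ is the power set of $V_i$.
3. In $\mathbf{Dioph}$, a description is an integer polynomial in any number of variables, with coefficients in binary. $\mu(P)$ is the least $N$ such that $P$ has a zero with all coordinates in $\{0,\dots,N\}$.

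In each case $\mu(P)=\infty$ if there is no such $N$.

Next is our main theorem.

**Theorem 1** *Let $B$ and $G$ be given by any row of the following table.*

| $B$ | notation for the bound | $G(m)$ |
|---|---|---|
| $\mathbf{Horn}$ | unary | $\exp_2(m)$ |
| $\mathbf{Horn}$ | binary | $\exp_3(m)$ |
| $\mathbf{Rank}$ | unary | $\mathrm{tow}(m)$ |
| $\mathbf{Rank}$ | binary | $\mathrm{tow}(2^m)$ |
| $\mathbf{Dioph}$ | terms | $\mathrm{tow}(\lceil m/2\rceil)$ |

1. *For each $j$, some machine $M$ deciding $B$ has $T_M(n)\le G(n-j)$ for almost all $n$.*
2. *For each machine $M$ deciding $B$, there is a $c$ such that $T_M(n)>G(n-c)$ for almost all $n$.*

**Corollary 1** *Suppose $M$ decides one of these problems and $k\ge1$. Then some $M'$ deciding the same problem satisfies, for almost all $n$,*

$$T_{M'}(n)^k\le T_M(n)\quad\text{for } \mathbf{Horn},\qquad \exp_k(T_{M'}(n))\le T_M(n)\quad\text{for } \mathbf{Rank}\text{ and }\mathbf{Dioph}.$$

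Proof. Take $c$ from clause 2 and apply clause 1 with $j=c+2k$. □

A polynomial change in running time only shifts $j$ and $c$ by constants. So the theorem holds for every machine model polynomially related to ours. In the last three rows an exponential change is also harmless, so those rows hold for space as well.

For a bounded problem in unary notation, let $\mathrm{cen}(n)$ be the number of its yes-instances of length exactly $n$. This is its usual *census function*.

**Theorem 2** *The census functions of $\mathbf{Horn}$ and $\mathbf{Rank}$ have pointwise speed-up. For every $k$, they satisfy (1) with $r(t)=t^k$ and $r(t)=\exp_k(t)$, respectively.*

To measure program length, fix a universal machine $U$ of the usual efficient kind. That is, for each two-input machine $M$ there is a binary string $y_M$ such that $U$, with program $y_Mu$ and input $x$, simulates $M$ on $(u,x)$ with polynomial overhead. The time of a program is the time taken by $U$.

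**Theorem 3** *There is a constant $C$ such that, for each $s\ge1$,*

1. *some program of length at most $Cs$ decides $\mathbf{Dioph}$ in worst-case time at most $\mathrm{tow}(\lceil n/2\rceil-s)$ for almost all $n$, and*
2. *every program of length at most $s$ which decides $\mathbf{Dioph}$ has worst-case time above $\mathrm{tow}(\lceil n/2\rceil-Cs)$ for almost all $n$.*

We turn to learning. Call a finite group presentation $\langle X\mid R\rangle$ *triangular* if $X=\{x_1,\dots,x_k\}$ for some $k\ge1$ and all relators have length at most three. Every finite presentation can be effectively made triangular by adding generators.

Let $p_1,p_2,\dots$ be the primes. Let $L(X,R,i)$ be the word problem of the largest quotient of $\langle X\mid R\rangle$ which has no element of order $p_1,\dots,p_i$. Explicitly, take the least normal subgroup of the free group which contains $R$, and which contains $u$ whenever it contains $u^{p_j}$ for some $j\le i$. Then $L(X,R,i)$ is the set of words, reduced or not, which represent its elements. This set is r.e., uniformly in $X$, $R$ and $i$.

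**Theorem 4** *Suppose $b\ge1$. Let*

$$\mathcal G_b=\{\,L(X,R,i)\mid \langle X\mid R\rangle\text{ is triangular and }0\le i\le b\,\}.$$

*Then $\mathcal G_b\in(\mathbf{TxtFex}^0_{b+1}-\mathbf{TxtFex}^*_b)$.*

The separation itself is the main theorem of [Cas99]. The languages used there list their own grammars, whereas the definition of $\mathcal G_b$ mentions only groups.

# 4 Tight Problems

We isolate two conditions which together force speed-up.

**Definition 4** A *scale* is a nondecreasing function $G$ from the positive integers to $\mathbf N$ such that $G(1)\ge2$, $G(m)$ is computable in time polynomial in $G(m)$, and, for some fixed $g\ge1$, $G(m+g)\ge G(m)^2$ for all $m$.

Each $G$ in Theorem 1 is a scale. Repeated squaring gives

$$G(m)^k\le G(m+gk),\qquad G(m)\ge 2^{2^{\lfloor (m-1)/g\rfloor}},\qquad 2^m\le G(m)^g. \tag{3}$$

In particular, for each $j$, the function $G(n-j)$ eventually exceeds $2^n$.

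**Definition 5** A bounded problem is *tight for* a scale $G$ if both of the following hold.

**(U)** For some $a\ge1$, a machine decides each instance $P\#w$ within $G(|w|+\lceil |P|/2\rceil+a)$ steps.

**(H)** An algorithm, given a machine $D$ and an input $z$, produces a description $P$ and a number $c$ such that

- if $D$ does not halt on $z$, then $\mu(P)=\infty$, and
- for all $m\ge1$, if $D$ halts on $z$ within $G(m)$ steps, then $\mu(P)\le\nu(m+c)$.

By (3), a time bound polynomial in the one displayed suffices for (U). Intuitively, (U) says that a symbol spent on the description causes less work than a symbol spent on the bound. Condition (H) says that the bound can nevertheless be used in full.

For the rest of this section, $B$ is tight for $G$.

The next lemma says that every fast and sound test for no-instances is almost always silent on some unsolvable description. The parameter $y$ will be a program.

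**Lemma 2** *Suppose $Q(y,P,j,m)$ is a predicate, defined for $m\ge|y|+|P|+j$, which is decidable in time polynomial in $G(m)$. Call $y$* sound *if $Q(y,P,j,m)$ always implies $\mu(P)>\nu(m+j)$.*

*Then there are a machine $D$ and a number $d$ with the following property. Suppose $y$ is sound. Let $(P,c)$ be produced by (H) from $D$ and the input $\langle D,1^d,y\rangle$, and let $j=c+d$. Then $\mu(P)=\infty$, and $Q(y,P,j,m)$ is false for almost all $m$.*

Proof. On an input $z=\langle E,1^d,y\rangle$, where $E$ is the code of a machine, $D$ acts as follows.

> Run the algorithm of (H) on $E$ and $z$, obtaining $P$ and $c$ in, say, $t$ steps.
>
> Set $j=c+d$ and $m_0=t+|z|+|P|+j$.
>
> For $m=m_0,m_0+1,\dots$, evaluate $Q(y,P,j,m)$, and halt if it is true.

The first two lines take time polynomial in $m_0$. Up to the end of round $m$ there are at most $m$ rounds, each taking time polynomial in $G(m)$. Also $m_0\le m\le G(m)^g$. Hence there is a $k$, *independent of $z$*, such that round $m$, if reached, ends within $G(m)^k$ steps of the start. Put $d=gk$.

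Now let $y$ be sound and $z=\langle D,1^d,y\rangle$. Suppose for contradiction that $D$ halts on $z$, in round $m$. By (3) it halts within $G(m+d)$ steps. So (H) gives

$$\mu(P)\le\nu(m+d+c)=\nu(m+j).$$

But $Q(y,P,j,m)$ is true, which contradicts soundness.

Therefore $D$ does not halt on $z$. It follows that $\mu(P)=\infty$ and that $Q(y,P,j,m)$ is false for all $m\ge m_0$. □

**Theorem 5** *Clauses 1 and 2 of Theorem 1 hold for every $B$ which is tight for $G$.*

Proof. For clause 1, fix $j$ and put $J=2(j+a+g)$. The machine $M$ stores $\mu(P)$ for each of the finitely many descriptions with $|P|\le J$. It rejects malformed inputs. On $P\#w$ with $|P|\le J$, it compares $\mathrm{val}(w)$ with the stored value. By Lemma 1, all this takes polynomial time.

On $P\#w$ with $|P|>J$, it runs the machine from (U). If this input has length at most $n$, then

$$|w|+\lceil |P|/2\rceil+a\ \le\ n-\lfloor |P|/2\rfloor+a\ \le\ n-j-g.$$

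Thus, for almost all $n$, we have $T_M(n)\le 2G(n-j-g)\le G(n-j)$.

For clause 2, let $Q(y,P,j,m)$ say that the machine with code $y$ rejects $P\#w_{m+j}$ within $G(m)$ steps. Direct simulation decides $Q$ in time polynomial in $G(m)$. If $M$ decides $B$, its code is sound. Let $P$ and $j$ be given by Lemma 2.

Since $\mu(P)=\infty$, the machine $M$ rejects every $P\#w_{m+j}$. Since $Q$ is almost always false, it takes more than $G(m)$ steps to do so for almost all $m$. This input has length at most $m+|P|+1+j$. Hence

$$T_M(n)>G(n-|P|-1-j)\quad\text{for almost all } n. \tag{4}$$

□

**Theorem 6** *Suppose $B$ is tight for $G$ in unary notation.*

1. *For each $j$, some machine computing $\mathrm{cen}$ takes at most $G(n-j)$ steps on almost every argument $n$.*
2. *For each machine computing $\mathrm{cen}$, there is a $c$ such that it takes more than $G(n-c)$ steps on almost every argument $n$.*

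Proof. Note that $\mathrm{cen}(n)$ is the cardinality of

$$S(n)=\{P\mid |P|+1+\mu(P)\le n\}.$$

For $i\ge1$, define the cheaper approximation

$$S_i(n)=\{P\mid \max(|P|+1,2i)+\mu(P)\le n\}.$$

Clearly $S_i(n)\subseteq S(n)$. The two conditions differ only for the finitely many $P$ with $|P|+1<2i$. For each such $P$ and all large $n$, both are equivalent to $\mu(P)<\infty$. Hence, for fixed $i$,

$$S_i(n)=S(n)\quad\text{for almost all } n. \tag{5}$$

To compute $S_i(n)$, run the machine from (U) on $P\#1^N$ for each $P$ such that $N=n-\max(|P|+1,2i)$ is nonnegative. There are $2^{O(n)}$ such $P$, and for each of them

$$N+\lceil |P|/2\rceil\ \le\ n-\tfrac12\max(|P|+1,2i)\ \le\ n-i.$$

So each run takes at most $G(n-i+a)$ steps.

For clause 1, compute $\mathrm{card}(S_i(n))$, and use a table for the finitely many exceptions to (5). By (3), for large $n$ the time is at most $G(n-i+a)^k\le G(n-i+a+gk)$, where $k$ does not depend on $i$. Take $i=j+a+gk$.

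For clause 2, given $y,P,j,m$, put

$$n=m+|P|+1+j,\qquad i=|P|+1+j+a.$$

Let $Q(y,P,j,m)$ say that $P\notin S_i(n)$ and that the machine with code $y$, on argument $n$, outputs $\mathrm{card}(S_i(n))$ within $G(m)$ steps. We have $n\le2m+1$ and $n-i+a=m$. So (3) shows that $Q$ is decidable in time polynomial in $G(m)$.

Suppose the machine with code $y$ computes $\mathrm{cen}$. If $Q(y,P,j,m)$ holds, then $S(n)$ and its subset $S_i(n)$ have the same finite cardinality, so they are equal. Thus $P\notin S(n)$, which says that $\mu(P)>m+j$. Hence $y$ is sound.

Take $P$ and $j$ from Lemma 2. This fixes $i$. Since $\mu(P)=\infty$, we always have $P\notin S_i(n)$. By (5), the machine outputs $\mathrm{card}(S_i(n))$ for almost all $n$. Yet $Q$ is almost always false. So, on almost every $n$, the machine takes more than $G(n-|P|-1-j)$ steps. □

# 5 Tightness of the Natural Problems

We use the standard space-time diagram of a computation. From a machine $D$ and an input $z$, construct a one-tape machine which writes $z$ and then simulates $D$ with quadratic overhead [HU79]. Its diagram effectively yields a number $K\ge1$, a finite alphabet $\Gamma$ containing symbols *wall*, *blank* and *halt*, and a map $\delta:\Gamma^3\to\Gamma$ with the following properties. Define an array $A$ by $A(t,0)=\mathit{wall}$ and, for $x>0$,

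$$A(0,x)=\mathit{blank},\qquad A(t+1,x)=\delta\big(A(t,x-1),A(t,x),A(t,x+1)\big). \tag{6}$$

If $D$ does not halt on $z$, then *halt* does not occur in $A$. If $D$ halts on $z$ within $r\ge1$ steps, then $A(t,x)=\mathit{halt}$ for some $t,x$ with $t+x<Kr^2$.

Observe that (6) determines each entry of a triangle $\{(t,x)\mid t+x<q\}$ from entries of the same triangle.

The next two proofs adapt familiar encodings of such diagrams, from logic programming [DEGV01] and from Trakhtenbrot's theorem [Tra50]. What matters here is that one description serves for all bounds, and that only an additive constant is lost.

**Proposition 1** *In unary notation, $\mathbf{Horn}$ is tight for $\exp_2$.*

Proof. (U). Let $\ell=|P|$. A ground term of depth at most $N$ has fewer than $2^{N+1}$ occurrences of symbols, so there are at most $(\ell+1)^{2^{N+1}}$ such terms. A clause has at most $\ell$ variables. We can therefore list the relevant ground instances, and compute their consequences, in time polynomial in

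$$(\ell+1)^{\ell\,2^{N+1}}\ \le\ 2^{\ell^2 2^{N+1}}\ \le\ \exp_2(N+\lceil \ell/2\rceil+5).$$

(H). The *numerals of level $0$* are the constants $0$ and $1$. The numerals of level $i+1$ are the terms $f(X,Y)$ with $X$ and $Y$ of level $i$. There are $\exp_2(i)$ numerals of level $i$, each of depth $i$. Order them lexicographically, and identify each with its position in this order.

The program $P$ has the facts $\mathit{same}(u,v)$ for $u,v\in\{0,1\}$, the facts $\mathit{first}(0)$, $\mathit{last}(1)$ and $\mathit{next}(0,1)$, and the clauses

$$\begin{aligned}
\mathit{same}(f(X,Y),f(U,V))&\leftarrow \mathit{same}(X,Y),\ \mathit{same}(Y,U),\ \mathit{same}(U,V)\\
\mathit{first}(f(X,X))&\leftarrow \mathit{first}(X)\\
\mathit{last}(f(X,X))&\leftarrow \mathit{last}(X)\\
\mathit{next}(f(X,Y),f(X,V))&\leftarrow \mathit{same}(X,Y),\ \mathit{next}(Y,V)\\
\mathit{next}(f(X,Y),f(U,V))&\leftarrow \mathit{next}(X,U),\ \mathit{last}(Y),\ \mathit{first}(V),\ \mathit{same}(X,Y),\ \mathit{same}(X,V).
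\end{aligned}$$

By induction, these define the pairs of numerals of equal level, and the first element, last element and successor relation of each level. The atoms about level $i$ are derivable with terms of depth at most $i$.

Add a predicate $\mathit{at}_\alpha$ for each $\alpha\in\Gamma$. Add also the following clauses, the third for all $\alpha,\beta,\gamma\in\Gamma$:

$$\begin{aligned}
\mathit{at}_{\mathit{wall}}(T,X)&\leftarrow \mathit{same}(T,X),\ \mathit{first}(X)\\
\mathit{at}_{\mathit{blank}}(T,Y)&\leftarrow \mathit{same}(T,Y),\ \mathit{first}(T),\ \mathit{next}(X,Y)\\
\mathit{at}_{\delta(\alpha,\beta,\gamma)}(T',Y)&\leftarrow \mathit{next}(T,T'),\ \mathit{next}(X,Y),\ \mathit{next}(Y,Z),\\
&\qquad \mathit{at}_\alpha(T,X),\ \mathit{at}_\beta(T,Y),\ \mathit{at}_\gamma(T,Z)\\
\mathit{goal}&\leftarrow \mathit{at}_{\mathit{halt}}(T,X).
\end{aligned}$$

By induction on derivations, if $\mathit{at}_\alpha(t,x)$ is derivable, then $t$ and $x$ are numerals of equal level and $A(t,x)=\alpha$. So $\mu(P)=\infty$ if $D$ does not halt on $z$.

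Conversely, by induction on $t$, every entry of $A$ with $t+x<\exp_2(i)$ is derivable at level $i$, using terms of depth at most $i$. Suppose $D$ halts within $\exp_2(m)$ steps. Since $K\exp_2(m)^2\le\exp_2(m+K+1)$, we get $\mu(P)\le m+K+1$. □

**Proposition 2** *In unary notation, $\mathbf{Rank}$ is tight for $\mathrm{tow}$.*

Proof. (U). For $i\ge1$, the structure $V_i$ is isomorphic to the set of numbers below $\mathrm{tow}(i-1)$, with $u\in v$ meaning that bit $u$ of $v$ is $1$. So a sentence of length $\ell$ can be evaluated in all of $V_1,\dots,V_N$ in time polynomial in

$$\mathrm{tow}(N+1)^\ell\ \le\ \mathrm{tow}(N+1+\lceil\log_2\ell\rceil)\ \le\ \mathrm{tow}(N+\lceil\ell/2\rceil+1).$$

(H). The sentence $P$ asserts that there are a set $X$, a linear order on $X$, and sets $C_\alpha$ for $\alpha\in\Gamma$, with two properties. First, some pair from $X\times X$ lies in $C_{\mathit{halt}}$. Second, whenever a pair $(t,x)\in X\times X$ lies in $C_\alpha$, one of the following holds:

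- $x$ is least and $\alpha=\mathit{wall}$;
- $t$ is least, $x$ is not least, and $\alpha=\mathit{blank}$;
- $t$ has a predecessor $t^-$, $x$ has a predecessor $x^-$ and a successor $x^+$, and $(t^-,x^-)\in C_\beta$, $(t^-,x)\in C_\gamma$ and $(t^-,x^+)\in C_\eta$ for some $\beta,\gamma,\eta$ with $\delta(\beta,\gamma,\eta)=\alpha$.

Here $(u,v)$ is $\{\{u\},\{u,v\}\}$, and the order is given as a set of such pairs. The relation $(u,v)\in C$ is expressible with bounded quantifiers, and hence so are all the conditions above. They therefore have their true meaning in each transitive set $V_N$.

Suppose $P$ holds in some $V_N$. Identify $X$, with its order, with an initial segment of $\mathbf N$. Induction on $t$ shows that $(t,x)\in C_\alpha$ implies $A(t,x)=\alpha$. So $D$ halts on $z$.

Conversely, suppose $D$ halts on $z$ within $\mathrm{tow}(m)$ steps. Put $i=m+K+2$ and $X=V_i$. By (2),

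$$\mathrm{card}(X)=\mathrm{tow}(m+K+1)\ge K\,\mathrm{tow}(m)^2.$$

Order $X$ arbitrarily. Let $C_\alpha$ consist of the pairs with $t+x<\mathrm{card}(X)$ and $A(t,x)=\alpha$. These sets have the two required properties. Pairs from $X$ lie in $V_{i+2}$, and sets of them lie in $V_{i+3}$. Hence $\mu(P)\le m+K+5$. □

**Proposition 3** *A problem which is tight for $G$ in unary notation is tight for $G'(m)=G(2^m)$ in binary notation.*

Proof. We use the inequality $2^u+v\le2^{u+v}$. It gives $G'(m+g)\ge G(2^m+g)\ge G'(m)^2$, so $G'$ is a scale. For (U), convert $w$ to unary and note that

$$\mathrm{val}(w)+\lceil|P|/2\rceil+a\le2^{|w|+\lceil|P|/2\rceil+a}.$$

For (H), halting within $G(2^m)$ steps gives $\mu(P)\le2^m+c\le2^{m+c+1}-1$, and the last number is the value of the binary name $w_{m+c+1}$. □

With bounds written as terms, very crude simulations suffice.

**Proposition 4** *Suppose that*

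1. *for some fixed $k$, whether $\mu(P)\le N$ is decidable in time $\exp_k(N+|P|)$, and*
2. *from $D$ and $z$ one can compute $P$ and $h$ such that $\mu(P)=\infty$ if $D$ does not halt on $z$, and $\mu(P)\le\exp_h(r)$ if $D$ halts on $z$ within $r\ge1$ steps.*

*Then, in term notation, the bounded problem is tight for $G(m)=\mathrm{tow}(\lceil m/2\rceil)$, with $c=2h$ in (H).*

Proof. (U). Let $i=\lceil|w|/2\rceil$. By Lemma 1, every subterm of $w$ has value at most $\mathrm{tow}(i)$. So $N=\mathrm{val}(w)$ is computable in time polynomial in $\mathrm{tow}(i)$. Also $|P|\le\mathrm{tow}(\lfloor|P|/4\rfloor+3)$. By (2),

$$\exp_k(N+|P|)\le\mathrm{tow}(i+\lfloor|P|/4\rfloor+k+3)\le G(|w|+\lceil|P|/2\rceil+2k+8).$$

(H) follows from $\exp_h(G(m))=\nu(m+2h)$. □

**Proposition 5** *$\mathbf{Dioph}$ satisfies the hypotheses of Proposition 4. Moreover, for each fixed $D$, we can have $|P|+h=O(|z|+1)$.*

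Proof. Exhaustive search gives hypothesis 1.

For hypothesis 2 we use the bounded form of the Davis–Putnam–Robinson–Matiyasevich theorem:

> For each Kalmár elementary relation $R(\vec u)$ there are an integer polynomial $q$ and a number $k$ such that $R(\vec u)$ holds exactly when $q(\vec u,\vec v)=0$ has a solution $\vec v$ in natural numbers. In that case it has a solution bounded by $\exp_k(\max\vec u)$.

This follows from the provability of the theorem in $I\Delta_0+\exp$ [GD82], together with Parikh's bound on provable existence statements [Par71].

Let $R(e,r)$ say that $e$ codes a pair $(D,z)$ and that $D$ halts on $z$ within $r$ steps. Given $D$ and $z$, let $e$ be their code, of $\ell$ bits. Let $P$ be $q(e,r,\vec v)$, regarded as a polynomial in $r$ and $\vec v$.

Then $P$ has a zero exactly when $D$ halts on $z$. If $D$ halts within $r\ge1$ steps, then $P$ has a zero bounded by $\exp_k(\max(e,r))\le\exp_{k+\ell}(r)$. Take $h=k+\ell$. Since $q$ is fixed, $|P|=O(\ell)$, and for fixed $D$ we have $\ell=O(|z|+1)$. □

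**Remark 1** Proposition 4 also applies to Post's correspondence problem, with $\mu$ the length of a shortest match, and to matrix mortality, with $\mu$ the length of a shortest zero product. Hypothesis 1 is again exhaustive search. For both problems, [KES+23, Section 4] gives reductions from halting in which $\mu$ is polynomially bounded in the halting time. So, with bounds written as terms, both have exponential speed-up.

# 6 Proofs Deferred from Section 3

Proof of Theorem 1. By Propositions 1–5, the problem in each row is tight for the scale in that row. Apply Theorem 5. □

Proof of Theorem 2. Apply Theorem 6 to Propositions 1 and 2. Given a machine, take $c$ from clause 2 of that theorem, and use clause 1 with $j=c+k$. □

Proof of Theorem 3. Here $G(n-2s)=\mathrm{tow}(\lceil n/2\rceil-s)$.

For clause 1, we compress the table in the proof of Theorem 5 by Barzdin's counting device [Bar68]. Let $u$ encode $J$ and the number of descriptions $P$ with $|P|\le J$ and $\mu(P)<\infty$. Then $|u|=O(J)$.

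One fixed machine, given $u$ and an input, searches for zeros of all polynomials of length at most $J$ until that many have been found solvable. It then knows the whole table, and it continues as in the proof of Theorem 5. The time for this search does not depend on the input.

Simulation by $U$ costs a fixed polynomial. By (3), this is absorbed by increasing $j$ by a constant independent of $s$. So $J=O(s)$ suffices, and the program has length $O(s)$.

For clause 2, repeat the proof of (4), letting $Q(y,P,j,m)$ say that $U$ with program $y$ rejects $P\#w_{m+j}$ within $G(m)$ steps. The $D$ and $d$ of Lemma 2 do not depend on $y$. If $|y|\le s$, then the input $\langle D,1^d,y\rangle$ has length $O(s)$. By Propositions 4 and 5, $|P|+1+j=O(s)$. Now (4) gives the claim. □

Proof of Theorem 4. We first show that $\mathcal G_b\in\mathbf{TxtFex}^0_{b+1}$, using the familiar best-match rule for choosing among finitely many grammars (compare [JS93]).

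After $t$ data items, the learner sets $X'=\{x_1,\dots,x_k\}$, where $k$ is the largest generator index seen, or $1$ if there is none. It lets $R'$ be the set of words of length at most three seen so far. It computes grammars $e_0,\dots,e_b$ for $L(X',R',0),\dots,L(X',R',b)$. The *score* of $e_i$ is the largest $m\le t$ such that the data and the first $t$ steps of the enumeration of $W_{e_i}$ agree on the first $m$ words. The learner outputs a grammar of largest score.

Suppose the text is for $L=L(X,R,i)$. Since $xx^{-1}\in L$ for each $x\in X$, eventually $X'=X$. Eventually $R'$ is also constant, with $R\subseteq R'\subseteq L$. From then on $L(X',R',i)=L$, so the list $e_0,\dots,e_b$ is fixed and contains a correct grammar. The score of a correct grammar tends to infinity, while that of an incorrect one is bounded. So almost all outputs are correct members of this list.

For the negative part we use two published results.

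- For each prime $p$, one can compute from $e$ a finite presentation of a group $H_{e,p}$ with the following property. If $W_e$ is infinite, then $H_{e,p}$ is torsion-free. Otherwise, the set of orders of its nontrivial torsion elements is $\{p\}$ [Chi14, Theorem 2.2 and the proof of Proposition 4.4].
- If a learner $\mathbf F$ meets the $\mathbf{TxtFex}^*_b$ requirement on an r.e. language $L$, then it has a *locking pair* $(\sigma,S)$ for $L$. This means that $\sigma$ is a finite sequence of data from $L$, that $\mathrm{card}(S)\le b$, and that $\mathbf F(\tau)\in S$ for every extension $\tau$ of $\sigma$ by data from $L$ [Cas99, Section 4].

From $e$, compute a triangular presentation $\langle X\mid R\rangle$ of $H_{e,p_1}\times\dots\times H_{e,p_b}$. Write $L_i=L(X,R,i)$. Then $L_0\subseteq\dots\subseteq L_b$, and all these languages are in $\mathcal G_b$.

**Claim 1** *If $W_e$ is infinite, then $L_0=L_b$. If $W_e$ is finite, then any two of $L_0,\dots,L_b$ differ on infinitely many words.*

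Proof of Claim 1. If $W_e$ is infinite, the product is torsion-free, so all the quotients coincide.

Suppose $W_e$ is finite and $1\le j\le b$. Let the word $u$ represent an element of order $p_j$ in the factor $H_{e,p_j}$. Then $u\in L_j$. This factor is a quotient of the product with no element of order $p_1,\dots,p_{j-1}$, and $u$ is nontrivial in it. So $u\notin L_{j-1}$. The same holds for each of the words $u(x_1x_1^{-1})^r$. Thus $L_j-L_{j-1}$ is infinite. □ (Claim 1)

Suppose for contradiction that $\mathbf F$ witnesses $\mathcal G_b\in\mathbf{TxtFex}^*_b$. Being a locking pair for $L_b$ is the conjunction of a $\Sigma^0_1$ and a $\Pi^0_1$ condition, uniformly in $e$. So, with an oracle for the halting problem, we can find such a pair $(\sigma,S)$ and then decide whether all data in $\sigma$ lie in $L_0$.

If $W_e$ is infinite, the answer is yes, because $L_0=L_b$.

Conversely, suppose the answer is yes. Then each $L_i$ has a text beginning with $\sigma$. On this text, all outputs of $\mathbf F$ from $\sigma$ on lie in $S$. So each of the $b+1$ languages $L_i$ is a finite variant of $W_p$ for some $p\in S$. Two of them must then be finite variants of each other. By Claim 1, $W_e$ is infinite.

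We have decided $\{e\mid W_e\text{ is infinite}\}$ from the halting problem. This is impossible, since that set is $\Pi^0_2$-complete [Rog67]. □ (Theorem 4)

# 7 Concluding Remarks

Naturalness is an informal notion, so we should say what is claimed for it. The problems of Definition 3 are bounded forms of questions that logicians, number theorists and programmers ask for their own reasons. Their statements mention no machines, running times or diagonalization. For $\mathbf{Horn}$ and $\mathbf{Rank}$, the bound may be written in either of the two ordinary ways. Self-reference survives in Lemma 2, where it locates the hard instances of a problem defined without it.

The results have limits. The worst-case speed-up uses the fact that the lengths of the description and the bound add, as they do when one is written after the other. It is a statement about these concrete problems, and we do not claim that polynomial-time reductions preserve it. The functions with pointwise speed-up are integer-valued, while Blum's can be taken to be $0$–$1$ valued. Finally, Blum's theorem covers every computable $r$, while our examples concern polynomials and iterated exponentials.

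Two questions seem especially worth pursuing.

1. Does a natural problem decidable in exponential time have polynomial speed-up? Our method requires at least doubly exponential complexity, since a constant shift of the input length must absorb a polynomial.
2. Does square tiling with a prescribed corner tile, and with the side given in binary, have polynomial speed-up? A table for small tile sets improves the obvious algorithm here too. What is missing is a matching deterministic lower bound.
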